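# Minimax Estimation of the Fisher Information Rate for Processes with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator returns trajectories of a stationary process over $q$ symbols at any requested parameter value. This paper determines, up to constant factors, how accurately the Fisher information rate can be estimated from $n$ simulated symbols. The predictive probabilities have smoothness $\beta>1$ in the parameter. The memory may be infinite, provided that it fades geometrically with a factor $\rho<1$. We prove that the minimax mean error is of order $n^{-r}$, where
$$
\frac1r=\frac{\beta}{\beta-1}+\max\left\{\frac{\beta}{\beta-1},\ \frac{\log q}{4\log(1/\rho)}\right\}.
$$
The upper bound has no logarithmic loss, and the lower bound covers sequentially chosen simulations. For finite memory, the result improves the bounds $n^{-1/4}$ and $n^{-1/3}$ of Shi and Rojas to $n^{-1/3}$ and $n^{-3/8}$, under the same smoothness and without their structural conditions or a known bound on the memory length. It also covers hidden Markov sources. Adaptation to an unknown $\rho$ costs at most one logarithmic factor.

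**Index Terms.** Fisher information, minimax estimation, infinite memory, hidden Markov models, simulation-based inference.

## I. Introduction

The Fisher information rate measures how much each new observation of a process reveals about its parameter. It is needed to evaluate Cramér–Rao bounds and to plan experiments. When the model is available only as a simulator, the rate has to be inferred from trajectories generated at nearby parameter values, and the basic question is how much simulation a given accuracy requires.

Several estimators exist for independent simulator outputs. Berisha and Hero [2] fit the curvature of an estimated divergence. Coulton and Wandelt [3] study the bias caused by noisy derivatives and reduce it with a score learned on a separate sample. Khoo et al. [4] estimate the score directly. Transtrum et al. [5] project it onto a basis of observables, using derivatives of the simulator's execution trace.

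For black-box processes with memory, the best guarantee known to us is that of Shi and Rojas [1, Thm. IV.4], who estimate divergence rates by context-tree weighting. Their mean error is $O(n^{-1/4})$ with three derivatives in the parameter and $O(n^{-1/3})$ with four. The theorem requires finite memory, a working depth at least as large as that memory, a locally constant context tree, and a separation gap. They give no lower bound, and they treat infinite memory only by experiment.

This paper finds the optimal rate for every smoothness and every geometric decay of the memory. There are two separate obstacles.

The first is the estimation of a derivative from noisy evaluations. Higher-order differences and the exponent $(\beta-1)/(2\beta)$ are classical in stochastic approximation [6], [7]. Minimax bounds for a gradient at $\beta=3$ are given in [8], and extrapolation is mentioned without analysis in [1].

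The second is that the information is a nonlinear functional of infinitely many conditional probabilities. For integral functionals of a density of smoothness $s$, the optimal exponent is $\min\{1/2,4s/(4s+1)\}$ [9]–[12]. From that literature we borrow the expansion around a pilot estimate [10], [11], the cubic correction [12], its truncation along a hyperbola [13], and lower bounds built from random signs [9], [10].

In the present problem the two obstacles interact. The score is not observable, the context probabilities are unknown and can differ by exponential factors, and the optimal estimator must use contexts so long that most of them never occur in the sample. We decompose the score by memory length under a fitted Markov law and give each memory length its own differencing step.

The paper makes four contributions.

1. An estimator with mean error $O(n^{-r})$ for every $\beta>1$ and $\rho<1$.
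2. A matching lower bound for all sequential simulation designs. It identifies the threshold $\rho_c=q^{-(\beta-1)/(4\beta)}$ up to which memory does not affect the rate.
3. An estimator that adapts to $\rho$.
4. Faster rates under weaker assumptions for the sources of [1], and rates for hidden Markov sources.

Section II states the problem, Section III builds the estimator, and Section IV gives the guarantees. Section V specializes them to two source classes, and Section VI concludes. The proofs are in the appendices.

*Notation.* Logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm. The length of a word $w$ is $|w|$, and $vw$ is a concatenation, with the most recent symbol last. Positive constants $c,C$ may change from line to line and depend only on the parameters of the model class. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Problem Formulation

### A. The Fisher Information Rate

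Let $\mathcal A$ be an alphabet of size $q\ge2$, and let $P_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be stationary laws on $\mathcal A^{\mathbb Z}$. Write $p_\theta(w)$ for the probability of a finite word and
$$
T_\theta(a\mid w):=p_\theta(wa)/p_\theta(w)
$$
for the *predictor* after $w$. The empty word is allowed.

**Definition II.1.** At the target value $\theta_0$, the block information and the Fisher information rate are
$$
J^{(m)}:=\mathbb E_{\theta_0}\big[\nabla\log p_{\theta_0}(Y_{1:m})\,\nabla^{\top}\log p_{\theta_0}(Y_{1:m})\big],\qquad I(\theta_0):=\lim_{m\to\infty}J^{(m)}/m .
$$

### B. Assumptions

Fix $\delta\in(0,1/q)$, $M\ge1$, and a ball $\mathcal N\subset\Theta$ centred at $\theta_0$. Let $\beta>1$, $\ell:=\lceil\beta\rceil$, and $\rho\in(0,1)$.

**Assumption II.1 (Simulator access).** A query $(\theta,m)$ returns a fresh trajectory $Y_{1:m}$ from $P_\theta$ at cost $m$. An estimator with *budget* $n$ makes queries of total cost at most $n$. It may randomize, and each query may depend on earlier outputs.

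**Assumption II.2 (Regularity).** For every word $w$, symbol $a$, and $\theta\in\mathcal N$:

(i) $T_\theta(a\mid w)\ge\delta$;

(ii) $|T_\theta(a\mid w)-\pi_{a,w}(\theta-\theta_0)|\le M\|\theta-\theta_0\|_2^\beta$, where $\pi_{a,w}$ is a polynomial of degree at most $\ell-1$ with coefficients bounded by $M$.

**Assumption II.3 (Fading memory).** For all words $v,w$ and symbols $a$,
$$
|T_{\theta_0}(a\mid vw)-T_{\theta_0}(a\mid w)|+\|\nabla T_{\theta_0}(a\mid vw)-\nabla T_{\theta_0}(a\mid w)\|_2\le M\rho^{|w|}.
$$

Assumption II.1 is the access model of [1], with sequential queries permitted. Our estimator fixes its queries in advance, so this freedom only strengthens the lower bound. Assumption II.2(ii) holds if the predictors are uniformly $\beta$-Hölder in $\theta$. Assumption II.3 replaces finite memory, and it is imposed only at $\theta_0$.

### C. Problem Statement

Let $\mathcal F(\beta,\rho)$ be the class of families that satisfy Assumptions II.2 and II.3. We seek the order of the minimax risk
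$$
\mathcal R_n(\beta,\rho):=\inf_{\widehat I}\ \sup_{\mathcal F(\beta,\rho)}\mathbb E\|\widehat I-I(\theta_0)\|_F ,
$$
where the infimum is over estimators with budget $n$. Define
$$
\gamma:=\frac1{\beta-1},\qquad \rho_c:=q^{-\frac{\beta-1}{4\beta}},\qquad
r=r(\beta,\rho):=\begin{cases}\dfrac{\beta-1}{2\beta},&\rho\le\rho_c,\\[2mm] \left(\dfrac\beta{\beta-1}+\dfrac{\log q}{4\log(1/\rho)}\right)^{-1},&\rho\ge\rho_c.\end{cases}\tag{1}
$$
The classes increase with $\rho$, and $r$ is constant for $\rho\le\rho_c$. In constructing and analysing the estimator we therefore replace $\rho$ by $\max\{\rho,\rho_c\}$ and **assume $\rho\ge\rho_c$**.

## III. Multiscale Estimation of the Fisher Information

The estimator first fits a Markov law and a score of moderate depth $L$. It then corrects the resulting information estimate with contexts up to a larger depth $k$.

Let $k$ and $L$ be the largest integers such that
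$$
q^{k/2}\rho^{-2k(1+\gamma)}\le n,\qquad q^{L}\rho^{-L(4+2\gamma)}\le n. \tag{2}
$$
The *target accuracy* is $\tau:=\rho^{2k}$, and the *pilot accuracy* is $\alpha:=\rho^L$. From (1), (2), and $\rho\ge\rho_c$,
$$
n\asymp q^{k/2}\tau^{-1-\gamma},\qquad q^{k/2}\ge\tau^{-1-\gamma},\qquad \tau\asymp n^{-r},\qquad \alpha^4\asymp\tau^{1+\eta}, \tag{3}
$$
where
$$
\eta:=\frac{2\gamma\log(1/\rho)}{\log q+(4+2\gamma)\log(1/\rho)}\in(0,\tfrac13).
$$
In particular, $k\asymp\log n$ and $L=(1+\eta)k/2+O(1)$. Throughout, $n$ exceeds a constant that depends only on the class.

### A. Reduction to Blocks and Finite Differences

**Lemma III.1 (Block increments).** The rate $I(\theta_0)$ exists, and
$$
\big\|I(\theta_0)-(J^{(2m)}-J^{(m)})/m\big\|_F\le C\rho^m .
$$

Fix a unit direction $u$ and a block length $m$ with $2k\le m\le2k^2$, and put $N:=\lfloor n/m\rfloor$. For scalar $x$, write $p_x$ and $T_x$ for the objects at $\theta_0+xu$, with $p:=p_0$ and $T:=T_0$. A dot denotes the derivative at $x=0$. Set
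$$
s:=\dot T/T,\qquad S:=\dot p/p,\qquad J:=\mathbb E_p\,S(Y_{1:m})^2=u^\top J^{(m)}u .
$$

Let $c_0,\dots,c_\ell$ be the Lagrange weights for which
$$
\partial_hF:=h^{-1}\sum_{i=0}^{\ell}c_iF(ih)
$$
equals $F'(0)$ for all polynomials $F$ of degree at most $\ell$. This is one degree more than appears in Assumption II.2. The extra degree gives the factor $\sqrt m$ in the next lemma.

**Lemma III.2 (Differencing error).** Suppose $hm^{\ell+1}\le c$. On words of length at most $m$, we have $p_x\le2p$ for $0\le x\le\ell h$, and $R_h:=(\partial_hp-\dot p)/p$ satisfies
$$
|R_h|\le Cmh^{\beta-1},\qquad (\mathbb E_pR_h^2)^{1/2}\le C\sqrt m\,h^{\beta-1}.
$$

All steps used below are at most $n^{-c}$, so the lemma applies to them.

### B. The Pilot Law and the Pilot Score

Let $h_{\rm p}:=\alpha^\gamma$. For $i=0,\dots,\ell$, draw $N$ trajectories of length $L+1$ at $x=ih_{\rm p}$, and let $\tilde p_i(w)$ be the fraction that begin with $w$. Let $w'$ be the suffix of $w$ of length $\min\{|w|,\lceil\sqrt k\rceil\}$, and put $\tilde T(a\mid w'):=\tilde p_0(w'a)/\tilde p_0(w')$.

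The *pilot law* $\widehat P$ is any stationary Markov law of order $L$ whose word probabilities $\hat p$ and predictors $\widehat T$ satisfy
$$
\Big|\sqrt{\hat p(w)}-\sqrt{\tilde p_0(w)}\Big|\le\frac{k}{\sqrt N}\quad(|w|\le L+1),\qquad
\Big|\frac{\widehat T(a\mid w)}{\tilde T(a\mid w')}-1\Big|\le k^{-3}\quad(|w|\le L). \tag{4}
$$
This is a linear feasibility problem for a shift-consistent distribution on $\mathcal A^{L+1}$. The second constraint protects contexts that are too rare for the first to control. The pilot *fails* if some $\tilde p_0(w'a)$ vanishes or if (4) is infeasible.

Let $\tilde S(w)$ be $\sum_ic_i\tilde p_i(w)/(h_{\rm p}\tilde p_0(w))$, clipped to $[-k^2,k^2]$, and zero if the denominator vanishes. The *pilot score* on $\mathcal A^m$ is
$$
\widehat S(y):=\sum_{t=L+1}^m\tilde S(y_{t-L:t})-\sum_{t=L+2}^m\tilde S(y_{t-L:t-1}). \tag{5}
$$
From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\widehat P)$, and $\|\cdot\|_4$ refers to $L^4(\widehat P)$.

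### C. Decomposition by Memory Length

The *span* of an integer interval $B=[a,b]$ is $b-a$. Let $E_B$ denote conditional expectation given $Y_B$ under $\widehat P$. For span larger than $L$, define
$$
H_B:=\{\phi(y_B):\ E_{[a+1,b]}\phi=E_{[a,b-1]}\phi=0\}.
$$

**Definition III.1 (Levels).** The space $W_L$ is spanned by the functions of $y_B$, where $B\subset[1,m]$ has span at most $L$. For $L<j\le k$, call an interval $[a,b]$ of span $j$ *central* if $a>k-j$ and $b\le m-(k-j)$. The space $W_j$ consists of the sums $\sum_B\phi_B$ over the intervals $B\subset[1,m]$ of span $j$, where $\phi_B\in H_B$ and the terms with central $B$ are translates of a single function.

Let $\Pi_j$ be the orthogonal projection onto $W_j$. Put $\Pi:=\sum_{j=L}^k\Pi_j$, $D_j:=\dim W_j$, and $\nu_j:=e^{\sqrt{k-j}}$.

**Lemma III.3 (Properties of the levels).** The spaces $W_L,\dots,W_k$ are mutually orthogonal. Moreover, $D_j\le C\nu_jq^j$, $\|\Pi_j\phi\|_4\le4m\|\phi\|_4$ for every $\phi$, and
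$$
\|\Pi_jS\|^2\le Cm\rho^{2j}\quad(j>L),\qquad \|S-\Pi S\|^2\le Cm\tau .
$$

Tying the central terms together removes a factor $m$ from the dimension of the deepest levels. This is needed to avoid a logarithmic loss in the variance.

### D. Bias-Corrected Estimation of the Block Information

Define
$$
f:=p/\hat p-1,\qquad \zeta:=S-\widehat S,\qquad e_j:=\Pi_j\big((1+f)\zeta\big),\qquad U:=\sum_{j=L}^ke_j .
$$
We have $\mathbb E_p[\zeta U]=\|U\|^2$ and $\mathbb E_pU^2=\|U\|^2+\langle f,U^2\rangle$. Expanding squares therefore gives the exact identity
$$
J=\big(2\mathbb E_p[S\widehat S]-\mathbb E_p\widehat S^2\big)+\sum_j\|e_j\|^2-\langle f,U^2\rangle+\mathbb E_p(\zeta-U)^2. \tag{6}
$$
We estimate the first three terms and discard the last.

Let $\mathbb P_{x,N}[\phi]$ be the average of $\phi$ over $N$ trajectories of length $m$ drawn at $x$, and put $\mathbb D_{h,N}:=h^{-1}\sum_ic_i\mathbb P_{ih,N}$. The mean of $\mathbb D_{h,N}[\phi]$ is $\mathbb E_p[(S+R_h)\phi]$. Set
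$$
h_*:=\tau^\gamma,\qquad h_j:=(\rho^{2k-j}/\nu_j)^\gamma,\qquad N_j:=\lceil N/\nu_j\rceil .
$$
Deep levels carry little signal and can tolerate a larger differencing error. The larger step offsets their larger dimension.

Finally, let $\kappa_j(y)$ be the sum of the squares of an orthonormal basis of $W_j$, evaluated at $y$. The set
$$
G:=\{y\in\mathcal A^m:\ \kappa_j(y)\le D_j/\tau\ \text{ for } L\le j\le k\}
$$
excludes the blocks at which the level estimates below are too noisy.

**Algorithm 1 (Estimator of $J$).** Each occurrence of $\mathbb P$ or $\mathbb D$ uses a fresh sample. Level indices range from $L$ to $k$.

1. Compute the pilot. If it fails, return $0$.
2. Set $A_1:=2\,\mathbb D_{h_*,N}[\widehat S]-\mathbb P_{0,N}[\widehat S^2]$.
3. For each $j$, let $\hat e_j\in W_j$ represent the linear functional
$$
\langle\hat e_j,\phi\rangle=\mathbb D_{h_j,N_j}[\phi]-\mathbb P_{0,N_j}[\widehat S\phi],\qquad\phi\in W_j .
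$$
Repeat with new samples to obtain $\hat e_j'$.
4. Set $A_2:=\sum_j\langle\hat e_j,\hat e_j'\rangle$.
5. Set $A_3:=\sum_{i+j\le3k/2}\big(\mathbb P_{0,N}-\mathbb E_{\hat p}\big)[\mathbf 1_G\,\hat e_i\hat e_j']$, using one sample for the whole sum.
6. Return $\widehat J_m:=A_1+A_2-A_3$, clipped to $[0,n]$.

Since $\sum_j1/\nu_j$ is bounded, the cost is at most $n$ times a constant that depends only on $\beta$.

### E. Recovery of the Matrix

Following Lemma III.1, estimate $u^\top I(\theta_0)u$ by $(\widehat J_{4k}-\widehat J_{2k})/(2k)$. As in [1], use the coordinate vectors $\mathbf e_i$ and the directions $u_{ij}=(\mathbf e_i+\mathbf e_j)/\sqrt2$. Recover the off-diagonal entries from
$$
I_{ij}=u_{ij}^\top Iu_{ij}-(I_{ii}+I_{jj})/2,
$$
and project the result onto the positive semidefinite cone.

Running this procedure with $\lfloor n/C_0\rfloor$ in place of $n$, for a suitable $C_0=C_0(d,\beta)$, defines an estimator $\widehat I_n$ with budget $n$. It does not use $M$ or $\delta$.

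## IV. Finite-Sample Analysis

### A. Block Rate

**Proposition IV.1 (Block information rate).** Under Assumptions II.1–II.3, for every unit direction and every $m$ with $2k\le m\le2k^2$,
$$
\mathbb E|\widehat J_m-J|\le Cm\tau .
$$

The proof is in Appendix B.

### B. Main Theorem

**Theorem IV.2 (Minimax rate).** Let $\beta>1$ and $\rho\in(0,1)$, and let $r$ be given by (1). There are constants $c,C,n_0$, depending only on $(d,q,\delta,M,\mathcal N,\beta,\rho)$, such that the following hold for $n\ge n_0$.

(a) The estimator $\widehat I_n$ satisfies
$$
\sup_{\mathcal F(\beta,\rho)}\mathbb E\|\widehat I_n-I(\theta_0)\|_F\le Cn^{-r}.
$$
For any $\bar\rho<1$, the constants in this part can be chosen uniformly over $\rho\le\bar\rho$.

(b) Every estimator $\widehat I$ with budget $n$, sequential or not, satisfies
$$
\sup_{\mathcal F(\beta,\rho)}\mathbb E\|\widehat I-I(\theta_0)\|_F\ge cn^{-r}.
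$$

Hence $\mathcal R_n(\beta,\rho)\asymp n^{-r}$.

The proof is in Appendix C. Up to and including $\rho=\rho_c$, the rate is that of a memoryless source, and one estimator attains it for all such $\rho$. Beyond $\rho_c$ the exponent is strictly smaller.

**Remark IV.2.1 (Form of the exponent).** With $s_\rho:=\log(1/\rho)/\log q$,
$$
r=\min\left\{\frac{\beta-1}{2\beta},\ \frac{4s_\rho(\beta-1)}{4s_\rho\beta+\beta-1}\right\}.
$$
As $\beta\to\infty$, this tends to the exponent for density functionals in [9]–[12]. At finite $\beta$, both branches and the threshold change.

### C. Unknown Forgetting Factor

Lepski's selection principle [14] removes the need to know $\rho$ above the threshold.

**Theorem IV.3 (Adaptation).** Fix $\beta>1$ and $\bar\rho\in(\rho_c,1)$. There is an estimator with budget $n$, not depending on $\rho$, whose risk over $\mathcal F(\beta,\rho)$ is $O(n^{-r})$ for $\rho\le\rho_c$ and $O(n^{-r}\log n)$ for $\rho_c<\rho\le\bar\rho$.

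This theorem and the two corollaries below are proved in Appendix D.

## V. Illustration

### A. Finite-Memory Sources

The estimator of [1] uses a fixed number of trajectories of length $n$. Its budget is therefore of order $n$, and the rates are directly comparable.

**Corollary V.1.** Suppose that near $\theta_0$ the source is Markov of some unknown finite order, with positive transition probabilities that are $\beta$ times continuously differentiable for an integer $\beta\ge2$. Then $\widehat I_n$, tuned to $\rho_c$, has mean error $O(n^{-(\beta-1)/(2\beta)})$.

| Smoothness | Bound in [1] | Corollary V.1 |
|---|---|---|
| $C^2$ | none | $n^{-1/4}$ |
| $C^3$ | $n^{-1/4}$ | $n^{-1/3}$ |
| $C^4$ | $n^{-1/3}$ | $n^{-3/8}$ |
| $C^\beta$, $\beta>4$ | $n^{-1/3}$ | $n^{-1/2+1/(2\beta)}$ |

The corollary needs no depth bound, fixed tree, separation gap, or identifiability. Step 2 of Appendix C shows that these exponents cannot be improved uniformly, even over memoryless families.

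**Remark V.1.1 (Long trajectories).** For these sources, one trajectory at each of $O(\log n)$ parameter values suffices. Use the block lengths $k^2$ and $2k^2$, and cut all samples from the trajectories with gaps of $k^2$ symbols. By Doeblin's condition, the resulting blocks are within total variation distance $Cne^{-ck^2}$ of independent ones. Algorithm 1 has output in $[0,n]$, so the rate is unchanged.

### B. Hidden-State Sources

For a positive matrix $A$, Birkhoff's contraction coefficient is
$$
\lambda(A):=\tanh\Big(\tfrac14\max_{i,i',j,j'}\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}}\Big)<1 .
$$

**Corollary V.2.** Consider a stationary finite-state hidden Markov source whose transition matrix $A_\theta$ and emission probabilities are positive and $C^\ell$ near $\theta_0$. For every $\rho\in(\lambda(A_{\theta_0}),1)$, it belongs to $\mathcal F(\beta,\rho)$ for suitable $\delta$, $M$, and $\mathcal N$. Hence $\widehat I_n$ has mean error $O(n^{-r(\beta,\rho)})$.

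The binary source of [1, Sec. V-D] has smooth positive emissions and a latent chain that switches with probability $0.1$. Thus $\lambda(A_{\theta_0})=0.8<2^{-1/4}<\rho_c$ for every $\beta$. That source lies outside the theory of [1]. By Corollary V.2, its Fisher information rate can be estimated with mean error $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

## VI. Conclusion

The minimax error for the Fisher information rate under geometrically fading memory has exact order $n^{-r(\beta,\rho)}$. Smoothness in the parameter sets the rate up to the threshold $\rho_c$, and long contexts slow it beyond that threshold.

These results concern the simulation budget. We have not optimized the computation, which is heavier than the linear-time procedure of [1], and we report no experiments. The exact price of adaptation remains open. So does the optimal rate above $\rho_c$ for smaller classes, such as hidden Markov sources or families whose higher parameter derivatives also fade.

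## Appendix A. Deterministic Auxiliary Lemmas

*Proof of Lemma III.1.* The vectors $\nabla\log T_{\theta_0}(Y_t\mid Y_{1:t-1})$ are bounded martingale differences whose sum is the block score. Hence $J^{(m)}=\sum_{t\le m}I_t$, where $I_t$ is the second-moment matrix of the $t$th vector. Stationarity and Assumptions II.2–II.3 give $\|I_{t'}-I_t\|_F\le C\rho^{t-1}$ for $t'\ge t$. So $I_t$ converges, and its limit is $I(\theta_0)$. Averaging over $m<t\le2m$ proves the bound. We also obtain $J\le Cm$. ∎

*Proof of Lemma III.2.* Fix a word $y$. By Assumption II.2,
$$
\frac{T_x(y_t\mid y_{1:t-1})}{T(y_t\mid y_{1:t-1})}=1+a_t(x)+g_t(x).
$$
Here $a_t$ is a polynomial of degree less than $\ell$ with bounded coefficients, $a_t(0)=0$, and $|g_t(x)|\le Cx^\beta$. For $0\le x\le\ell h$, this gives $p_x/p\le e^{Cmx}\le2$. Replacing the factors one at a time gives
$$
\frac{p_x(y)}{p(y)}=\prod_t(1+a_t(x))+\sum_tg_t(x)+O(m^2x^{\beta+1}).
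$$

The product is dominated coefficientwise by $(1-Cx)^{-m}$, so its coefficient of $x^i$ is at most $(Cm)^i$ in absolute value. Its terms of degree above $\ell$ therefore sum to $O((mx)^{\ell+1})$. Its linear coefficient is $S(y)$. Since $\partial_h$ is exact up to degree $\ell\ge\beta$,
$$
R_h(y)=\sum_t\partial_hg_t+O(m^{\ell+1}h^\beta)=\sum_t\partial_hg_t+O(h^{\beta-1}).
$$

Each term $\partial_hg_t$ is $O(h^{\beta-1})$ and equals $(\partial_hT-\dot T)/T$ evaluated at $(y_t\mid y_{1:t-1})$. Since $\sum_aT_x(a\mid w)=1$ for all $x$, these terms are martingale differences under $p$. Both bounds follow. ∎

*Proof of Lemma III.3.* We work with the two-sided stationary chain $\widehat P$.

*Step 1 (orthogonality).* Let $B=[a,b]$ have span larger than $L$. Its interior contains at least $L$ symbols, so $Y_a$ and $Y_b$ are conditionally independent given the interior. Therefore
$$
Q_B:=E_{[a,b]}-E_{[a+1,b]}-E_{[a,b-1]}+E_{[a+1,b-1]}
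$$
is the orthogonal projection onto $H_B$.

By the Markov property in both time directions, each $\phi\in H_B$ has zero conditional mean given $Y_{-\infty:b-1}$, and also given $Y_{a+1:\infty}$. Thus
$$
H_B\perp\{\text{functions of }y_{B'}\}\quad\text{for every interval }B'\not\supseteq B. \tag{7}
$$
It follows that the $H_B$ are orthogonal to each other and to $W_L$.

For a function $\phi$ of $y_B$, the difference $\phi-Q_B\phi$ is a sum of functions of shorter intervals. By induction on the span, $W_L$ and the spaces $H_B$ with $B\subset[1,m]$ span all functions on $\mathcal A^m$.

*Step 2 (dimension and stability).* At a level $j>L$, at most $2(k-j)$ intervals are not central. Hence $D_j\le(2(k-j)+1)q^{j+1}\le C\nu_jq^j$. Also $D_L\le mq^{L+1}\le C\nu_Lq^L$, because $k-L\ge k/4$.

For $j>L$, the projection $\Pi_j\phi$ keeps $Q_B\phi$ at each noncentral interval. At the central intervals it uses the average of the suitably translated $Q_B\phi$. Translations preserve the $L^4$ norm, and conditional expectations do not increase it. This gives the bound $4m$.

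For $j=L$, the bound follows from
$$
\Pi_L=E_{[1,L+1]}+\sum_{t=L+2}^m\big(E_{[t-L,t]}-E_{[t-L,t-1]}\big).
$$
To verify this formula, note that by the Markov property the summands are mutually orthogonal projections with ranges in $W_L$. The Doob martingale of any function of $L+1$ consecutive symbols, started at time $L+1$, has its initial value and its increments in these ranges.

*Step 3 (approximation).* Put $s_{[b,b]}:=s(y_b\mid\varnothing)$ and, for $a<b$,
$$
s_{[a,b]}:=s(y_b\mid y_{a:b-1})-s(y_b\mid y_{a+1:b-1}).
$$
Then $S=\sum_{B'\subset[1,m]}s_{B'}$, and $|s_{[a,b]}|\le C\rho^{b-a}$ by Assumptions II.2–II.3. For $B=[a,b]$ of span $j>L$, (7) gives
$$
Q_BS=\sum_{B\subset B'\subset[1,m]}Q_Bs_{B'},\qquad \|Q_BS\|\le C\rho^j\sum_{i,i'\ge0}\rho^{i+i'}\le C\rho^j .
$$
Hence $\|\Pi_jS\|^2\le Cm\rho^{2j}$. The intervals of span above $k$ contribute at most $Cm\tau$ to $\|S-\Pi S\|^2$.

Let $\varphi_B:=\sum_{B'\supset B}Q_Bs_{B'}$, where $B'$ now ranges over finite intervals of $\mathbb Z$. For a fixed span, these functions are translates of one another. If $B$ is central of span $j$, then
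$$
\|Q_BS-\varphi_B\|\le C\rho^j(\rho^a+\rho^{m+1-b}).
$$
The squares of these bounds sum over the central intervals to at most $C\rho^{2j}\rho^{2(k-j)}=C\tau$. The levels $L<j\le k$ therefore contribute at most $Ck\tau\le Cm\tau$. ∎

## Appendix B. Proof of the Block Rate

### A. Accuracy of the Pilot

**Lemma B.1.** There is an event $\mathcal E$, determined by the pilot sample, with $\Pr(\mathcal E^c)\le Cne^{-k^2}$. On $\mathcal E$ the pilot does not fail, $|f|\le\frac12$, and
$$
|f|+|\zeta|\le k^C\alpha+Z
$$
for a function $Z$ with $0\le Z\le k^C$ and $\|Z\|\le k^C\alpha^2$. In particular, $\|f\|_4+\|\zeta\|_4\le k^C\alpha$.

*Proof.* Let $\mathcal E$ be the event that
$$
\Big|\sqrt{\tilde p_i(w)}-\sqrt{p_{ih_{\rm p}}(w)}\Big|\le k/\sqrt N\quad\text{for all } i\le\ell,\ |w|\le L+1 .
$$
The divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By the Chernoff bound, each inequality therefore fails with probability at most $2e^{-k^2}$. There are at most $Cq^L\le Cn$ of them. We now work on $\mathcal E$.

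*Step 1 (feasibility).* The short words in (4) satisfy $p(w'a)\ge\delta^{\sqrt k+2}=n^{-o(1)}$. Hence $\tilde T(a\mid w')/T(a\mid w')=1+O(n^{-1/3})$. Also $T(a\mid w)/T(a\mid w')=1+O(\rho^{\sqrt k})$. Both errors are $o(k^{-3})$. So the stationary order-$L$ chain with the true $(L+1)$-symbol marginal satisfies (4).

*Step 2 (single contexts).* Put $z(w):=\min\{1,(nh_{\rm p}^2p(w))^{-1/2}\}$. We claim that
$$
\Big|\log\frac{\widehat T(a\mid w)}{T(a\mid w)}\Big|\le\min\{Ck^{-3},k^Cz(w)\},\qquad |\tilde S(w)-S(w)|\le k^C(\alpha+z(w)), \tag{8}
$$
for $|w|\le L$ and $|w|\le L+1$, respectively.

The bound $Ck^{-3}$ holds because both $\widehat T$ and $T$ satisfy the second constraint in (4). Since $|S(w)|\le Ck\le k^2$, clipping cannot increase the error of $\tilde S$, and that error is at most $2k^2$. This proves (8) when $z(w)=1$.

If $z(w)<1$, then $Np(w)\ge16k^2/\delta$. Both $\hat p$ and $p$ satisfy the first constraint in (4), so $|\log(\hat p/p)|\le Ck/\sqrt{Np(w)}$ at $w$ and at $wa$. This gives the first bound. Moreover,
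$$
\tilde p_0(w)\ge p(w)/4,\qquad|\tilde p_i(w)-p_{ih_{\rm p}}(w)|\le Ck\sqrt{p(w)/N}.
$$
Together with $|R_{h_{\rm p}}|\le Cm\alpha$ from Lemma III.2, these inequalities give the second bound.

*Step 3 (blocks).* Truncating every context to its last $L$ symbols changes $\log p(y)$ and $S(y)$ by at most $Cm\alpha$. The truncated score is (5) with $S$ in place of $\tilde S$.

Summing (8) first gives $|\log(p/\hat p)|\le Cm(\alpha+k^{-3})=o(1)$, so $|f|\le\frac12$. It then gives the pointwise bound of the lemma with $Z(y)=k^C\sum_Bz(y_B)$, where $B$ ranges over the subintervals of $[1,m]$ with at most $L+1$ symbols, including the empty one.

By (2), $\mathbb E_pz(Y_B)^2\le q^{L+1}/(nh_{\rm p}^2)\le q\alpha^4$. Since $\hat p\le2p$, this bounds $\|Z\|$. Finally, $\|Z\|_4^4\le k^C\|Z\|^2$. ∎

### B. Proof of Proposition IV.1

The event $\mathcal E^c$ contributes at most $Cn^2e^{-k^2}\le C\tau$ to the mean error. We condition on a pilot in $\mathcal E$. Since $J\in[0,n]$, the final clipping can be ignored.

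Write $a\lessapprox b$ for $a\le e^{C\sqrt k}b$. This notation absorbs fixed powers of $k$, $m$, and $\nu_j$, and hence sums over levels. For fixed $c>0$, the relation $a\lessapprox\tau^{1+c}$ implies $a\le C\tau$.

*Step 1 (means of the level estimates).* Write $\hat e_j=\bar e_j+\xi_j$ and $\hat e_j'=\bar e_j+\xi_j'$, where $\xi_j$ and $\xi_j'$ are centred. Then
$$
\bar e_j=e_j+b_j,\qquad b_j:=\Pi_j\big((1+f)R_{h_j}\big).
$$
Lemma B.1 and (3) give $\|f\zeta\|\le k^C\alpha^2\le C\sqrt\tau$. For $j>L$ we have $e_j=\Pi_jS+\Pi_j(f\zeta)$, because $\widehat S\in W_L$. For $j=L$ we have $\|e_L\|\le k^C\rho^L\le C\sqrt{\nu_L}\,\rho^L$. With Lemmas III.2 and III.3, this yields
$$
\|e_j\|\le C\sqrt{m\nu_j}\,\rho^j,\qquad \|b_j\|\le C\sqrt m\,\rho^{2k-j}/\nu_j,\qquad \|e_j\|_4+\|\bar e_j\|_4\lessapprox\alpha . \tag{9}
$$
In particular, $\|\bar e_j\|\lessapprox\rho^j$.

*Step 2 (variances of the level estimates).* At every sampled point, $p_x\le3\hat p$. Also $|\widehat S|\le2mk^2\le1/h_j$. Hence, for every function $\phi$,
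$$
\mathbb E\langle\xi_j,\phi\rangle^2\le\frac{C\|\Pi_j\phi\|^2}{N_jh_j^2}\le\sigma_j^2\|\phi\|^2,\qquad
\sigma_j^2:=Cm\,\nu_j^{1+2\gamma}q^{-k/2}\tau\rho^{-2\gamma(k-j)}, \tag{10}
$$
where the second inequality uses (2). The sequence $\sigma_j$ decreases in $j$. Applying (10) to an orthonormal basis of $W_j$ and to its reproducing kernel gives
$$
\mathbb E\|\xi_j\|^2\le v_j:=D_j\sigma_j^2,\qquad \mathbb E\,\xi_j(y)^2\le\sigma_j^2\kappa_j(y). \tag{11}
$$

Since $\rho\ge\rho_c$, we have $\rho^{-2\gamma}\le q^{1/(2\beta)}$. Therefore
$$
\sum_j\sqrt{D_j}\,\sigma_j^2\le Cm\tau\sum_j\nu_j^{3/2+2\gamma}q^{-(k-j)(1-1/\beta)/2}\le Cm\tau . \tag{12}
$$
Moreover, $v_j\lessapprox q^{k/2}\tau\,(q\rho^{2\gamma})^{-(k-j)}$, with $q\rho^{2\gamma}>1$. If $i+j\le3k/2$, then $(k-i)+(k-j)\ge k/2$, and so $v_iv_j\lessapprox q^{k/2}\tau^{2-\gamma/2}$. Using (2) and (3), we obtain
$$
\frac1n\le\tau^{2+2\gamma},\qquad\sigma_j^2\lessapprox\tau^2,\qquad \frac{v_j}n\lessapprox\tau^{2+\gamma},\qquad \frac{v_iv_j}{n}\lessapprox\tau^{3+\gamma/2}\quad(i+j\le3k/2). \tag{13}
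$$

*Step 3 (remainder and linear term).* We have $\zeta-U=(S-\Pi S)-\Pi(f\zeta)$. By Lemma III.3 and Step 1, the last term of (6) is at most $Cm\tau$.

Next, $\|\widehat S\|\le\|S\|+\|\zeta\|\le C\sqrt m$. As an estimator of the first term of (6), $A_1$ has bias $2\mathbb E_p[R_{h_*}\widehat S]$. By Lemma III.2, its absolute value is at most $Cmh_*^{\beta-1}=Cm\tau$. By (13), the standard deviation of $A_1$ is at most
$$
\frac{C\sqrt m}{h_*\sqrt N}+\frac{k^C}{\sqrt N}\le\frac{Cm}{\tau^\gamma\sqrt n}\le Cm\tau .
$$

*Step 4 (quadratic term).* By independence, $\mathbb EA_2=\sum_j\|\bar e_j\|^2$. From (9),
$$
\Big|\mathbb EA_2-\sum_j\|e_j\|^2\Big|\le\sum_j\big(2\|e_j\|\|b_j\|+\|b_j\|^2\big)\le Cm\tau\sum_j\nu_j^{-1/2}\le Cm\tau .
$$
The centred part of $A_2$ is $\sum_j\big(\langle\xi_j+\xi_j',\bar e_j\rangle+\langle\xi_j,\xi_j'\rangle\big)$. By (10) and (11), its mean absolute value is at most
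$$
2\sum_j\sigma_j\|\bar e_j\|+\sum_j\sqrt{D_j}\,\sigma_j^2 .
$$
The first sum is $\lessapprox\tau\alpha$, and the second is bounded in (12). The total is at most $Cm\tau$.

*Step 5 (bias of the cubic term).* We have $\mathbb EA_3=\sum_{i+j\le3k/2}\langle f\mathbf 1_G,\bar e_i\bar e_j\rangle$. We pass from this expression to $\langle f,U^2\rangle$ in three steps.

First, remove $\mathbf 1_G$. Since $\mathbb E_{\hat p}\kappa_j=D_j$, Markov's inequality gives $\widehat P(G^c)\le k\tau$. By Hölder's inequality, each term changes by at most
$$
\|f\|_4\|\bar e_i\|_4\|\bar e_j\|_4\,\widehat P(G^c)^{1/4}\lessapprox\alpha^3\tau^{1/4}.
$$

Second, add the terms with $i+j>3k/2$. By Lemma B.1, each satisfies
$$
|\langle f,\bar e_i\bar e_j\rangle|\le k^C\alpha\|\bar e_i\|\|\bar e_j\|+\|Z\|\|\bar e_i\|_4\|\bar e_j\|_4\lessapprox\alpha\tau^{3/4}+\alpha^4 .
$$

Third, replace $\bar U:=\sum_j\bar e_j$ by $U$. By (9),
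$$
|\langle f,\bar U^2-U^2\rangle|\le\|\bar U-U\|\,\|f\|_4\,\|\bar U+U\|_4\lessapprox\tau^{1/2}\alpha^2 .
$$

Since $\alpha^4\asymp\tau^{1+\eta}$, the total bias is $\lessapprox\tau^{1+\eta/4}$, and hence at most $C\tau$.

*Step 6 (fluctuation of the cubic term).* Fix $i,j$ with $i+j\le3k/2$. By symmetry, assume $i\le j$. Put $X:=\mathbf 1_G\hat e_i\hat e_j'$. The corresponding term of $A_3$ is
$$
(\mathbb P_{0,N}-\mathbb E_p)[X]+\langle f,X\rangle . \tag{14}
$$
Let $\Gamma_i(y):=\mathbf 1_G(y)\,\mathbb E\,\hat e_i(y)^2$. The definition of $G$ gives $\|\mathbf 1_G\kappa_i\|^2\le D_i^2/\tau$. So (9) and (11) imply
$$
\|\Gamma_i\|\lessapprox\alpha^2+v_i\tau^{-1/2}.
$$

The first term of (14) is centred. By (13) and $\alpha^2\le C\sqrt\tau$, its second moment is at most
$$
\frac{3}{2N}\|\Gamma_i\|\|\Gamma_j\|\lessapprox\frac1n\Big(\tau+v_i+v_j+\frac{v_iv_j}\tau\Big)\lessapprox\tau^{2+\gamma/2}.
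$$

The centred part of the second term is $\langle\mathbf 1_Gf\hat e_i,\xi_j'\rangle+\langle\mathbf 1_Gf\bar e_j,\xi_i\rangle$, a sum of two uncorrelated variables. By (10), its second moment is at most
$$
\sigma_j^2\|f\|_4^2\|\Gamma_i\|+\sigma_i^2\|f\|_4^2\|\bar e_j\|_4^2\lessapprox\tau^2\alpha^4+\sigma_j^2v_i\,\alpha^2\tau^{-1/2}.
$$
By (12), $\sigma_j^2v_i\le\sigma_i^4D_i\lessapprox\tau^2$. The last display is therefore $\lessapprox\tau^{2+\eta/2}$. Summing standard deviations over $(i,j)$ gives $\mathbb E|A_3-\mathbb EA_3|\le C\tau$.

Steps 3–6 and identity (6) prove the proposition. ∎

## Appendix C. Proof of the Minimax Theorem

### A. Upper Bound

By Lemma III.1 and Proposition IV.1, each directional estimate has mean error at most $C\rho^{2k}+C\tau\le Cn^{-r}$. The matrix is a fixed linear function of these estimates. Projection onto the positive semidefinite cone, which is convex and contains $I(\theta_0)$, does not increase the Frobenius error. Dividing the budget by $C_0$ changes only the constant.

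For $\rho\in[\rho_c,\bar\rho]$, the relations (3) and $k\asymp\log n$ hold uniformly, $\eta$ is bounded away from zero, and all the geometric series above are uniformly bounded. This gives the uniformity in part (a). ∎

### B. Lower Bound

*Step 1 (reduction).* We use Le Cam's method [16, Ch. 2]. Suppose that two priors on $\mathcal F(\beta,\rho)$ each make $I_{11}(\theta_0)$ constant, with values that differ by $\Delta$. Suppose also that the laws of the data under the two priors have Kullback–Leibler (KL) divergence at most $1/2$. Pinsker's inequality then bounds their total variation distance by $1/2$, and the worst-case mean error is at least $\Delta/4$.

To bound the divergence, we condition on the estimator's internal randomness. We may assume that it requests exactly $n$ symbols. Denote them by $Y_1,\dots,Y_n$ in order of generation. The parameter $\theta_t$ used for $Y_t$, and the position of $Y_t$ within its trajectory, are functions of $Y_{1:t-1}$.

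Let $x$ be the first coordinate of $\theta-\theta_0$. Let $\chi:\mathcal A\to\{-1,0,1\}$ equal $1$ at one symbol, $-1$ at another, and $0$ elsewhere. Fix a smooth function $\psi$ supported in $[-1,1]$, with $|\psi(z)|\le|z|$ everywhere and $\psi(z)=z$ near $0$. Then $|\psi(z)-z|\le C|z|^\beta$ on $\mathbb R$. For a small constant $\lambda\le1/8$ and $h\in(0,1]$, put
$$
\mu_\theta(a):=\frac{1+\lambda\psi(x)\chi(a)}q,\qquad g(\theta):=\lambda h^\beta\psi(x/h)=\lambda h^{\beta-1}x+O(\lambda|x|^\beta). \tag{15}
$$
The first prior is the point mass at the i.i.d. family with marginal $\mu_\theta$. It has $I_{11}=2\lambda^2/q$.

*Step 2 (the case $\rho\le\rho_c$).* Take $h=n^{-1/(2\beta)}$. Let the second prior be the point mass at the i.i.d. family with marginal $\mu_\theta+g(\theta)\chi/q$. By (15), both families belong to the class when $\lambda$ is small.

The second family has $I_{11}=2\lambda^2(1+h^{\beta-1})^2/q$. At every $\theta$, the divergence per symbol is at most $C\lambda^2h^{2\beta}$. By the chain rule, the total divergence is at most $C\lambda^2\le1/2$. The risk is therefore at least $ch^{\beta-1}=cn^{-(\beta-1)/(2\beta)}$.

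*Step 3 (alternatives for $\rho>\rho_c$).* Take $k$ from (2) and $h:=\rho^{k\gamma}$. Put $\chi_\theta:=\chi/(q\mu_\theta)$, which has mean zero under $\mu_\theta$ and is bounded by $2$. For $\omega:\mathcal A^k\to\{-1,1\}$, define a chain of order $k+1$ by
$$
T_\theta^\omega(a\mid bw):=\mu_\theta(a)\big[1+g(\theta)\,\omega(w)\,\chi_\theta(b)\chi_\theta(a)\big],\qquad a,b\in\mathcal A,\ w\in\mathcal A^k .
$$
Averaging over $b$ shows that its stationary law on $k+1$ symbols is $\mu_\theta^{\otimes(k+1)}$. Its predictors after words of length at most $k$ thus equal $\mu_\theta$.

Assumption II.2 holds for small $\lambda$, by (15) and the smoothness of $\mu_\theta$ and $\chi_\theta$. Assumption II.3 holds because $g(\theta_0)=0$ and $\|\nabla g(\theta_0)\|_2=\lambda\rho^k$.

At $\theta_0$ the process is i.i.d. uniform, and the one-step score in the first coordinate is $\lambda\chi(a)+\lambda\rho^k\omega(w)\chi(b)\chi(a)$. Hence, for every $\omega$,
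$$
I_{11}=2\lambda^2/q+4\lambda^2\tau/q^2 .
$$
The second prior draws the signs $\omega(w)$ independently and uniformly. Thus $\Delta=4\lambda^2\tau/q^2$.

*Step 4 (divergence in terms of repeated contexts).* Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the data under the two priors, and let $\mathsf E_0$ denote expectation under $\mathsf P_0$. Call a position *near* if its parameter has $|x|\le h$. Call it *active* if it is near and is preceded by at least $k+1$ symbols of its own trajectory. For active $t$, put
$$
V_t:=Y_{t-k:t-1},\qquad z_t:=g(\theta_t)\chi_{\theta_t}(Y_{t-k-1})\chi_{\theta_t}(Y_t).
$$
Then $|z_t|\le\bar z:=4\lambda h^\beta\le\frac12$. Let $K_t$ count the active $t'<t$ with $V_{t'}=V_t$, and set $K_t:=0$ for inactive $t$.

Given $\omega$, the likelihood ratio against $\mathsf P_0$ is $\prod_{t\text{ active}}(1+\omega(V_t)z_t)$. The signs therefore remain independent under the posterior. Just before an active position $t$, the posterior mean of $\omega(V_t)$ is
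$$
\bar\omega_t=\tanh\Big(\sum_{t'<t\text{ active},\ V_{t'}=V_t}\operatorname{artanh}z_{t'}\Big),\qquad|\bar\omega_t|\le\min\{1,2\bar zK_t\}.
$$

The ratio of the one-step conditional laws under $\mathsf P_1$ and $\mathsf P_0$ is $1+\bar\omega_tz_t$ at active positions and $1$ elsewhere. Under $\mathsf P_0$, $z_t$ has conditional mean zero. Using $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$, the chain rule gives
$$
\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le4\bar z^4\sum_{t=1}^n\mathsf E_0K_t^2 . \tag{16}
$$

*Step 5 (counting repeats).* Whether a position is near is determined by the past. Under $\mathsf P_0$, the symbol at a near position takes any specified value with conditional probability at most $(1+h)/q$. Also $(1+h)^{2k}\le C$.

Fix $t'<t$. If both are active and $V_{t'}=V_t$, then each of the $k$ positions of $V_t$ is near and repeats the symbol at a specified earlier position. Successive conditioning bounds the probability of this event by $Cq^{-k}$, even when the windows overlap.

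Now fix $t'<t''<t$. If all three are active with equal contexts, the same argument applies to every position in the union of the two later windows. There are $k+\min\{k,t-t''\}$ such positions. Consequently,
$$
\mathsf E_0K_t^2\le Cnq^{-k}\Big(1+\sum_{i=1}^nq^{-\min\{k,i\}}\Big)\le Cnq^{-k},
$$
because $n\le Cq^k$ by (3).

Since $h^{4\beta}=\tau^{2+2\gamma}$, relations (16) and (3) give
$$
\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le C\lambda^4\tau^{2+2\gamma}n^2q^{-k}\le C\lambda^4\le\tfrac12
$$
for small $\lambda$. The risk is therefore at least $c\tau\asymp n^{-r}$. ∎

## Appendix D. Proofs of Adaptation and the Corollaries

*Proof of Theorem IV.3.* It suffices to estimate one entry $I$ of the matrix. Choose $\bar\rho=\rho_1>\dots>\rho_R=\rho_c$, with $R\le\log n$, so that consecutive exponents $r_i:=r(\beta,\rho_i)$ differ by at most $1/\log n$.

Spend half of the budget on the estimate $\widehat I_c$ tuned to $\rho_c$. With the other half, compute for each $i$ the median $\tilde I_i$ of $\lceil16\log n\rceil$ independent estimates tuned to $\rho_i$, each with budget of order $n/\log^2n$. Let $\mathcal I_i$ be the closed interval with centre $\tilde I_i$ and radius $n^{-r_i}\log n$. Take the largest $i$ for which $\mathcal I_1\cap\dots\cap\mathcal I_i$ is nonempty. Return the point of this intersection nearest to $\widehat I_c$, clipped to $[-n,n]$.

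Let $i^*$ be the last index with $\rho_{i^*}\ge\rho$. For $i\le i^*$, Theorem IV.2(a) bounds the mean error of each run by $Cn^{-r_i}(\log n)^{2r_i}$. Since $2r_i\le1-1/\beta$, this is at most a quarter of the radius for large $n$. Markov's and Hoeffding's inequalities then give $\Pr(I\notin\mathcal I_i)\le n^{-2}$.

If $I\in\mathcal I_i$ for all $i\le i^*$, the point selected before clipping lies in $\mathcal I_{i^*}$. Since $r_{i^*}\ge r-1/\log n$, its error is at most $2e\,n^{-r}\log n$. If moreover $\rho\le\rho_c$, then $i^*=R$ and the intersection contains $I$. The error is then at most $|\widehat I_c-I|$. The complementary event contributes $O(n^{-1}\log n)$ to the risk. ∎

*Proof of Corollary V.1.* The stationary law of an irreducible finite chain is a rational function of its transition probabilities. Hence all the predictors are positive and $C^\beta$ near $\theta_0$. Only finitely many of them are distinct, so Taylor's theorem gives Assumption II.2 on a small ball.

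The differences in Assumption II.3 vanish once $|w|$ reaches the order of the chain. That assumption therefore holds with $\rho=\rho_c$ and a sufficiently large $M$. The estimator does not use $M$, and Theorem IV.2(a) applies. ∎

*Proof of Corollary V.2.* Let $X_\theta(w)$ be the vector of log-probabilities of the next hidden state given the observed word $w$. Regard it modulo constant vectors, with the norm $\max_iX_i-\min_iX_i$. If $b_\theta(a\mid i)$ denotes the emission probabilities, then
$$
X_\theta(wa)=F_{\theta,a}(X_\theta(w)),\qquad F_{\theta,a}(X)_j:=\log\sum_ie^{X_i}b_\theta(a\mid i)A_\theta(i,j).
$$
Birkhoff's theorem [15] states that a positive matrix $A$ contracts Hilbert's projective metric by the factor $\lambda(A)$. In these coordinates it says that $F_{\theta,a}$ is $\lambda(A_\theta)$-Lipschitz.

On a small closed ball around $\theta_0$, these Lipschitz constants are bounded away from $1$. By positivity, all the vectors $X_\theta(w)$ lie in one compact convex set. On that set, $F$ has bounded derivatives in $(\theta,X)$ up to order $\ell$. The initial vector $X_\theta(\varnothing)$ is also $C^\ell$.

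A parameter derivative of $X_\theta(wa)$ equals $D_XF$ applied to the same derivative of $X_\theta(w)$, plus a polynomial with bounded coefficients in derivatives of lower order. Induction on the order, together with the contraction, bounds all derivatives up to order $\ell$ uniformly in $w$. The predictor $T_\theta(a\mid w)$ is a fixed $C^\ell$ function of $(\theta,X_\theta(w))$, and it is at least the smallest emission probability. This proves Assumption II.2.

Put $\lambda_0:=\lambda(A_{\theta_0})$. At $\theta_0$, the vectors $X(vw)$ and $X(w)$ arise from $X(v)$ and $X(\varnothing)$ through the same $|w|$ maps. After $t$ maps, the two orbits differ by at most $C\lambda_0^t$. Since $\ell\ge2$, the distance $\Delta_t$ between their parameter gradients satisfies $\Delta_{t+1}\le\lambda_0\Delta_t+C\lambda_0^t$. Both differences are thus $O(\rho^t)$ for every $\rho>\lambda_0$, which proves Assumption II.3. ∎

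## References

[1] Y. Shi and C. R. Rojas, "Universal estimation of the Fisher information for processes with memory," arXiv:2609.14582, 2026.

[2] V. Berisha and A. O. Hero, "Empirical non-parametric estimation of the Fisher information," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[3] W. R. Coulton and B. D. Wandelt, "How to estimate Fisher information matrices from simulations," arXiv:2305.08994, 2023.

[4] S. Khoo, Y. Wang, S. Liu, and M. Beaumont, "Direct Fisher score estimation for likelihood maximization," arXiv:2506.06542, 2025.

[5] M. K. Transtrum, M. Kagan, L. Huang, and T. I. Yusufaly, "Sloppy stochastics: Information geometry of simulation-based models," arXiv:2612.18983, 2026.

[6] V. Fabian, "Stochastic approximation of minima with improved asymptotic speed," *Ann. Math. Statist.*, vol. 38, 1967.

[7] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, 1990.

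[8] H. Lam, H. Li, and X. Zhang, "Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations," arXiv:2007.04443, 2020.

[9] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā Ser. A*, vol. 50, 1988.

[10] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, pp. 11–29, 1995.

[11] B. Laurent, "Efficient estimation of integral functionals of a density," *Ann. Statist.*, vol. 24, pp. 659–681, 1996.

[12] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, pp. 485–507, 1996.

[13] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040, 2008.

[14] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

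[15] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
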